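# A Short Proof of the Oracle Property of the Double Penalty Integration Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) can sharpen the analysis of a randomized experiment (RE) if their bias is modeled. Cheng, Wu and Yang (2023) fit the outcome model and the bias function under two SCAD penalties. Their main theorem asserts consistency, sparsity and asymptotic normality under misspecification. This paper proves it from one linearization of the score and one elementary inequality for the penalty. The proof allows a general working density, constructs no oracle estimator and uses no second derivative of the penalty. When the negligible coefficients are zero, the theorem is recovered in full. When they are only small, the published statement can fail, and the same argument gives necessary and sufficient conditions for it to hold.

## 1 INTRODUCTION

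A randomized experiment with few controls can borrow controls from another study, at the risk of importing bias. Cheng, Wu and Yang (2023), hereafter CWY, add a bias function for the external controls to an analysis of covariance (ANCOVA) working model. They penalize the two sets of coefficients separately with the smoothly clipped absolute deviation (SCAD) penalty, and call the result the double penalty integration estimator (DPIE). Their main result is its oracle property under misspecification, stated in two parts. CWY Theorem 2 gives a consistent local maximizer. CWY Theorem 3 gives its sparsity and asymptotic normality, with the sandwich covariance of White (1982).

CWY's proof follows Fan and Li (2001) and Fan and Peng (2004). It uses three expansions: of the objective on a sphere, of the scores of the null coefficients, and of the scores of the signals. The first and last also expand the penalty.

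The shortest earlier route that I know starts from the oracle estimator (Kim, Choi and Oh, 2008; Fan and Lv, 2011; Kwon and Kim, 2012). It remains in use (Gauss and Nagler, 2024; Shin and Park, 2026). One proves that the unpenalized estimator in the true submodel exists and converges, and then certifies that it solves the full penalized problem locally. Other local maximizers need a further argument. The certificate also needs a penalty level above the noise, which CWY Theorem 2 does not assume.

Other authors study the penalized solution directly. Huang and Xie (2007) treat least squares by a preliminary rate followed by a peeling argument. The closest work is Loh and Wainwright (2015), from whom I take the idea of testing the first-order condition in the direction of the target. They control the penalty by weak convexity. This requires the curvature of the loss to exceed a fixed multiple of the concavity of SCAD, and gives an error of order $\lambda\sqrt s$ for $s$ signals. The observation here is that, under CWY's signal condition, the penalty costs only a *vanishing* multiple of the squared error in that direction. Consistency then follows as it would without a penalty.

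This paper makes three contributions.

a) It proves CWY Theorems 2 and 3 from that observation and a single linearization. The sparsity step is Fan and Li's comparison of the score with the penalty slope, needed here at only one point.

b) It determines exactly when those theorems hold for small nonzero coefficients, which CWY's assumptions permit. The obstruction is the nonuniformity of SCAD described by Pötscher and Leeb (2009).

c) For least squares, it shows that the same proof covers all local maximizers under weaker growth conditions. It also corrects the efficiency comparison with the RE-only estimator.

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material below contains the regularity conditions, all proofs and a toy example. Sections S2.1–S2.3 are the whole proof of the main theorem.

## 2 PROBLEM SETUP

Let $Y$ be the outcome, $X$ the covariates and $A\in\{0,1\}$ the treatment. Put $S=1$ in the RE and $S=0$ for the ECs, all of whom have $A=0$. For bases $p_\mu$ and $p_b$, the working mean is $p^{T}\theta$, where

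$$
p=\{1,\;A,\;p_\mu(X)^{T},\;(1-S)p_b(X)^{T}\}^{T},\qquad \theta=(\beta^{T},\delta^{T})^{T}\in\mathbb R^K .
$$

The block $\delta$ multiplies $(1-S)p_b(X)$. The $N$ observations are i.i.d., and their law and $K$ may depend on $N$.

Let $\ell(\theta)=\ln f(Y,p,\theta)$ be a working log density, with value $\ell_i(\theta)$ at observation $i$. It need not be correctly specified or concave. The target $\theta_*$ maximizes $\mathbb E\ell(\theta)$. The DPIE objective is

$$
Q(\theta)=\sum_{i=1}^N\ell_i(\theta)-N\sum_{j=1}^K P_{\lambda(j)}(|\theta_j|),
$$

where $\lambda(j)=\lambda_1>0$ on the coordinates of $\beta$ and $\lambda(j)=\lambda_2>0$ on those of $\delta$. The SCAD penalty $P_\lambda$ has a fixed parameter $a>2$. It is nondecreasing and $\lambda$-Lipschitz, equals $\lambda t$ for $0\le t\le\lambda$, and is constant for $t\ge a\lambda$. No other property is used.

Write

$$
U(\theta)=\frac1N\sum_{i=1}^N\nabla\ell_i(\theta),\qquad H=-\mathbb E\nabla^2\ell(\theta_*),\qquad B=\mathbb E\{\nabla\ell(\theta_*)\nabla\ell(\theta_*)^{T}\},\qquad \rho=\sqrt{K/N}.
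$$

Unmarked norms are Euclidean or operator norms. The following is CWY Assumption 5.

**Assumption 1.** The coordinates split into a signal set $I$ of size $s$ and a negligible set $J$, with

$$
\min_{j\in I}|\theta_{*j}|/\lambda(j)\to\infty,\qquad \max_{j\in J}|\theta_{*j}|/\lambda(j)\to0 .
$$

CWY's $\theta_{*1}$, $\theta_{*2}$, $A(\theta_{*1})$ and $B(\theta_{*1})$ are here $\theta_{*I}$, $\theta_{*J}$, $H_{II}$ and $B_{II}$. Call $\hat\theta$ a *$\rho$-consistent local maximizer* if it is a local maximizer of $Q$ with probability tending to one and $\|\hat\theta-\theta_*\|=O_p(\rho)$.

## 3 A DIRECT ANALYSIS OF THE DOUBLE PENALTY METHOD

### 3.1 Main Idea

Let $\theta^\circ$ be $\theta_*$ with its coordinates in $J$ set to zero. Take a maximizer $\hat\theta$, put $u=\hat\theta-\theta^\circ$, and move $\hat\theta$ slightly toward $\theta^\circ$.

The penalty can rise only at a signal coordinate with $|\hat\theta_j|\le a\lambda(j)$. Such a coordinate is far from its target, so the slope $\lambda(j)$ is a small fraction of $|u_j|$. This gives

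$$
u^{T}U(\hat\theta)\ \ge\ -\varepsilon\|u\|^2,\qquad \varepsilon=\max_{j\in I}\frac{\lambda(j)}{|\theta_{*j}|-a\lambda(j)}\to0, \tag{1}
$$

with $\varepsilon=0$ if $I$ is empty. Since $U(\hat\theta)$ is approximately $-Hu$ plus noise of size $\rho$, inequality (1) forces $\|u\|=O_p(\rho)$.

The rest follows by setting partial derivatives of $Q$ to zero where they exist. At any interior local maximizer,

$$
|U_j(\hat\theta)|=\lambda(j)\ \text{ if }\ 0<|\hat\theta_j|<\lambda(j),\qquad\quad U_j(\hat\theta)=0\ \text{ if }\ |\hat\theta_j|>a\lambda(j). \tag{2}
$$

The first identity yields sparsity and the second yields normality.

### 3.2 Theoretical Properties

Conditions R1–R3, listed in Section S1, follow from CWY Assumptions S1–S9.

**Theorem 1 (Consistency).** *Suppose that Assumption 1 and R1–R3 hold and $K^4/N\to0$. A $\rho$-consistent local maximizer exists if and only if $\|\theta_{*J}\|=O(\rho)$.*

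**Theorem 2 (Oracle property).** *Suppose that Assumption 1 and R1–R3 hold, $\min(\lambda_1,\lambda_2)/\rho\to\infty$ and $K^5/N\to0$. Every $\rho$-consistent local maximizer has the following properties.*

*a) (Sparsity) $\hat\theta_J=0$ with probability tending to one.*

*b) (Asymptotic normality) Let $W$ be nonrandom $q\times s$ matrices, with $q$ fixed and $\|W\|=O(1)$. Put*

$$
V_N=WH_{II}^{-1/2}B_{II}H_{II}^{-1/2}W^{T},\qquad d_N=\sqrt N\,WH_{II}^{-1/2}H_{IJ}\theta_{*J}.
$$

*Along every subsequence on which the bounded sequence $V_N$ has a limit $V$,*

$$
\sqrt N\,WH_{II}^{1/2}(\hat\theta_I-\theta_{*I})-d_N\ \to\ \mathcal N(0,V)\quad\text{in distribution.}
$$

If $\theta_{*J}=0$, then $d_N=0$, and these results give CWY Theorems 2 and 3 with the same growth conditions. CWY write the limit as $\mathcal N(0,V_N)$, which the subsequence formulation makes precise. Their condition that $WW^{T}$ converges implies $\|W\|=O(1)$. Their condition $\lambda_1,\lambda_2\to0$ is not needed.

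CWY's proof treats only $\theta_{*J}=0$, since it takes the penalty at those target coordinates to be zero. Their statement allows $\theta_{*J}\ne0$, a relaxation also suggested by Fan and Peng (2004). In that generality, their consistency claim holds exactly when $\|\theta_{*J}\|=O(\rho)$. Their sparsity claim then follows, and their normal limit holds exactly when $d_N\to0$. Section S3 shows that each of the two conditions can fail under their assumptions. Theorems 1 and 2 thus prove the published conclusions in every case in which they are true.

For least squares the proof needs no localization.

**Corollary 1.** *Let $\ell(\theta)=-\kappa(Y-p^{T}\theta)^2$ on $\mathbb R^K$, up to a term free of $\theta$, with $\kappa>0$ fixed. Suppose that Assumption 1, R1 and R2 hold, $\|\theta_{*J}\|=O(\rho)$ and $K^2/N\to0$.*

*a) With probability tending to one, $Q$ attains its maximum. All local maximizers satisfy $\|\hat\theta-\theta_*\|=O_p(\rho)$ uniformly.*

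*b) If also $\min(\lambda_1,\lambda_2)/\rho\to\infty$, then with probability tending to one the only local maximizer is the ordinary least squares fit on $I$. It satisfies Theorem 2 b) when $K^3/N\to0$.*

Uniqueness results of this type are due to Kim and Kwon (2012). Here uniqueness needs no separate argument. It resolves, in CWY's setting, the concern about multiple local solutions raised in their discussion.

### 3.3 Comparison with the RE-only Estimator

Let $\tau=\mathbb E\{Y(1)-Y(0)\mid S=1\}$. Assume $Y=Y(A)$, and that in the RE the potential outcomes are independent of $A$ given $X$. The bias function $b_0(X)$ is $\mathbb E(Y\mid X,S=0)$ minus the population RE ANCOVA fit at $A=0$. Let $\hat\tau$ and $\hat\tau_{\rm RE}$ be the coefficients of $A$ in the pooled and RE-only penalized least squares fits.

**Assumption 2.**

(i) $\mathbb P(S=1)=\pi$ and $\mathbb P(A=1\mid X,S=1)=e$ are constants in $(0,1)$.

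(ii) The span of $p_b$ contains $b_0$, or it contains $1$ and every entry of $p_\mu$.

(iii) $\theta_{*J}=0$, and $I$ contains the intercept and the coefficient of $A$.

(iv) $\mathbb E\{(Y-p^{T}\theta_*)^2\mid X,A,S\}=\sigma^2$, a positive constant.

Let $z$ and $w$ collect the entries of $(1,p_\mu)$ and of $p_b$, respectively, whose coefficients lie in $I$.

**Theorem 3 (Efficiency).** *Suppose that Assumption 2 holds, and that both regressions satisfy the hypotheses of Theorem 2. Put*

$$
v=\frac{\sigma^2}{\min_{\gamma,\zeta}\mathbb E\{A-\gamma^{T}z-(1-S)\zeta^{T}w\}^2},\qquad v_{\rm RE}=\frac{\sigma^2}{\pi e(1-e)} .
$$

*Then $\sqrt{N/v}\,(\hat\tau-\tau)$ and $\sqrt{N/v_{\rm RE}}\,(\hat\tau_{\rm RE}-\tau)$ each converge in distribution to $\mathcal N(0,1)$. Moreover $v\le v_{\rm RE}$. Equality holds if and only if some linear combination of the entries of $w$ equals $1$ almost surely among the ECs.*

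CWY Theorem 4 claims a strict gain, but a free intercept in the bias function removes it. This agrees with the warning of Zhu et al. (2026) that flexible bias models may gain little. CWY also allow the propensity score to vary with $X$. Section S3 shows that the coefficient of $A$ then need not equal $\tau$.

## 4 DISCUSSION

Inequality (1) replaces the expansion of the penalty in the Fan–Peng argument. It also replaces the construction and certification of a submodel estimator in the oracle argument. Probability enters only through three second-moment bounds and a central limit theorem. Having two tuning parameters adds no work, and the same proof allows one for each coordinate.

The scope is that of CWY: dimension small relative to $N$, a well-conditioned $H$, nonrandom tuning parameters, and signals well above their penalty levels. Several of the earlier methods also reach $K>N$, which this proof does not.

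## References

Cheng, Y., Wu, L. and Yang, S. (2023). Enhancing treatment effect estimation: a model robust approach integrating randomized experiments and external controls using the double penalty integration estimator. *UAI 2023*. arXiv:2307.04304.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* 57, 5467–5484.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* 32, 928–961.

Gauss, J. and Nagler, T. (2024, revised 2026). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

Huang, J. and Xie, H. (2007). Asymptotic oracle properties of SCAD-penalized least squares estimators. *IMS Lecture Notes Monogr. Ser.* 55, 149–166.

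Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* 103, 1665–1673.

Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika* 99, 315–325.

Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statist. Sinica* 22, 629–653.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 559–616.

Pötscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. *J. Multivariate Anal.* 100, 2065–2082.

Shin, W. and Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

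White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

Yang, L. and Tsiatis, A. A. (2001). Efficiency study of estimators for a treatment effect in a pretest–posttest trial. *Amer. Statist.* 55, 314–321.

Zhu, K. et al. (2026). Externally controlled trials: a review of design and borrowing through a causal lens. arXiv:2605.03282.

---

# Supplementary Material

## S1 REGULARITY CONDITIONS

The constants $0<c\le C<\infty$ do not depend on $N$ or on the indices.

**R1.** $\mathbb E\nabla\ell(\theta_*)=0$, the eigenvalues of $H$ lie in $[c,C]$, and $\|B\|\le C$.

**R2.** $\mathbb E[\{\partial_j\ell(\theta_*)\}^4]\le C$ and $\mathbb E[\{\partial_j\partial_k\ell(\theta_*)\}^2]\le C$.

**R3.** The parameter space contains an open ball $\omega$ centered at $\theta_*$ whose radius divided by $\rho$ tends to infinity. Almost surely, $\ell$ is twice continuously differentiable on $\omega$ and has third partial derivatives there. They satisfy $|\partial_j\partial_k\partial_l\ell|\le M_{jkl}(Y,p)$ on $\omega$, where $\mathbb EM_{jkl}^2\le C$.

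CWY Assumptions S3–S6 make $\theta_*$ an interior maximizer of $\mathbb E\ell$ and permit differentiation under the expectation, so the score has mean zero. Their S8 gives the rest of R1 and R2. Their S4 and S9 give R3.

Two conventions are read as CWY's own proof requires. Expectations are under the true law. The "large enough" neighborhood in their S9 eventually contains the ball of radius $L\rho$ about $\theta_*$, for each fixed $L$.

## S2 PROOF

Throughout, $N$ is large enough that $|\theta_{*j}|>(a+1)\lambda(j)$ on $I$ and $|\theta_{*j}|\le\lambda(j)/2$ on $J$.

### S2.1 Two Lemmas

**Lemma 1.** *Inequality (1) holds at every local maximizer $\hat\theta$ of the restriction of $Q$ to a closed ball centered at $\theta^\circ$ on which the $\ell_i$ are differentiable. Boundary points and infinite radius are allowed.*

*Proof.* For small $t>0$, move from $\hat\theta$ to $\hat\theta-tu$, which lies in the ball. The $j$th penalty term rises by at most $t\varepsilon u_j^2$:

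- If $j\in J$, the coordinate moves toward zero, so the term does not rise.
- If $j\in I$ and $|\hat\theta_j|>a\lambda(j)$, the term does not change.
- Otherwise $|u_j|\ge|\theta_{*j}|-a\lambda(j)\ge\lambda(j)/\varepsilon$, so the term rises by at most $t\lambda(j)|u_j|\le t\varepsilon u_j^2$.

Hence

$$
0\ \ge\ \{Q(\hat\theta-tu)-Q(\hat\theta)\}/N\ \ge\ -t\,u^{T}U(\hat\theta)-t\varepsilon\|u\|^2+o(t).
$$

Divide by $t$ and let $t\downarrow0$. ∎

**Lemma 2.** *Under R1–R3, for all $\theta\in\omega$,*

$$
U(\theta)=Z-H(\theta-\theta_*)+R(\theta),\qquad \|R(\theta)\|\le(D+M\|\theta-\theta_*\|)\,\|\theta-\theta_*\|, \tag{3}
$$

*where $Z$, $D$ and $M$ are free of $\theta$, with $\|Z\|=O_p(\rho)$, $D=O_p(K/\sqrt N)$ and $M=O_p(K^{3/2})$.*

*Proof.* Let $\bar M_{jkl}$ be the sample mean of $M_{jkl}$, and let $\|\cdot\|_F$ be the Frobenius norm. Set

$$
Z=U(\theta_*),\qquad D=\|\nabla U(\theta_*)+H\|_F,\qquad M^2=\sum_{j,k,l}\bar M_{jkl}^2 .
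$$

Summing second moments over entries gives $\mathbb E\|Z\|^2\le CK/N$, $\mathbb ED^2\le CK^2/N$ and $\mathbb EM^2\le CK^3$. Markov's inequality gives the three orders.

By the mean value theorem, applied one coordinate at a time, entry $(j,k)$ of $\nabla U(\theta)-\nabla U(\theta_*)$ is at most $\sum_l\bar M_{jkl}|\theta_l-\theta_{*l}|$ in absolute value. Cauchy–Schwarz then gives $\|\nabla U(\theta)+H\|\le D+M\|\theta-\theta_*\|$. Integrate along the segment from $\theta_*$ to $\theta$. ∎

In particular, if $K^4/N\to0$ and $\|\hat\theta-\theta_*\|=O_p(\rho)$, then $\hat\theta\in\omega$ with probability tending to one, and

$$
\|R(\hat\theta)\|=O_p(K^{5/2}/N)=o_p(\rho),\qquad \|U(\hat\theta)\|=O_p(\rho). \tag{4}
$$

### S2.2 Proof for Theorem 1

*Sufficiency.* Since $\rho K^{3/2}=K^2/\sqrt N\to0$, there are radii $r$ with $r/\rho\to\infty$, $rK^{3/2}\to0$, and $2r$ below the radius of $\omega$. We have $\|\theta^\circ-\theta_*\|=\|\theta_{*J}\|=O(\rho)$. So the closed ball of radius $r$ about $\theta^\circ$ eventually lies within distance $2r$ of $\theta_*$.

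Let $\hat\theta$ be a measurable choice of maximizer of the continuous function $Q$ on this compact ball, and put $u=\hat\theta-\theta^\circ$. By (3),

$$
\|U(\hat\theta)+Hu\|\le\|Z\|+C\|\theta_{*J}\|+(D+2rM)(\|u\|+\|\theta_{*J}\|)=O_p(\rho)+o_p(1)\|u\| .
$$

By Lemma 1,

$$
c\|u\|^2\le u^{T}Hu=u^{T}\{U(\hat\theta)+Hu\}-u^{T}U(\hat\theta)\le O_p(\rho)\|u\|+\{o_p(1)+\varepsilon\}\|u\|^2 .
$$

Thus $\|u\|=O_p(\rho)=o_p(r)$. With probability tending to one, $\hat\theta$ is interior to the ball and is therefore a local maximizer of $Q$. Also $\|\hat\theta-\theta_*\|\le\|u\|+\|\theta_{*J}\|=O_p(\rho)$.

*Necessity.* Let $\hat\theta$ be a $\rho$-consistent local maximizer, so that (2) holds with probability tending to one. Take $j\in J$. If $\hat\theta_j=0$ or $|\hat\theta_j|\ge\lambda(j)$, then $|\theta_{*j}|\le|\hat\theta_j-\theta_{*j}|$. Otherwise (2) gives $|\theta_{*j}|\le\lambda(j)=|U_j(\hat\theta)|$. By (4),

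$$
\|\theta_{*J}\|\le\|\hat\theta-\theta_*\|+\|U(\hat\theta)\|=O_p(\rho).
$$

The left side is nonrandom, so it is $O(\rho)$. ∎

### S2.3 Proof for Theorem 2

By $\rho$-consistency and (4), with probability tending to one both $\|\hat\theta-\theta_*\|$ and $\|U(\hat\theta)\|$ are below $\min(\lambda_1,\lambda_2)/2$, and (2) holds. Work on this event.

For $j\in J$, both $|\hat\theta_j|$ and $|U_j(\hat\theta)|$ are below $\lambda(j)$, so (2) forces $\hat\theta_j=0$. This proves a).

For $j\in I$, we have $|\hat\theta_j|>a\lambda(j)$, so (2) gives $U_j(\hat\theta)=0$. The rows of (3) indexed by $I$ now read

$$
H_{II}(\hat\theta_I-\theta_{*I})-H_{IJ}\theta_{*J}=Z_I+R_I(\hat\theta).
$$

Multiply by $\sqrt N\,WH_{II}^{-1/2}$ and use (4):

$$
\sqrt N\,WH_{II}^{1/2}(\hat\theta_I-\theta_{*I})-d_N=\sum_{i=1}^N\xi_i+O_p\big(\sqrt{K^5/N}\big),\qquad \xi_i=N^{-1/2}WH_{II}^{-1/2}\nabla_I\ell_i(\theta_*).
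$$

The remainder is $o_p(1)$. The $\xi_i$ are independent and centered, and their covariances sum to $V_N$. Since $\|\nabla\ell\|^4\le K\sum_j(\partial_j\ell)^4$, R2 gives $\sum_i\mathbb E\|\xi_i\|^4=O(K^2/N)\to0$.

Lyapunov's theorem states that row sums of independent centered vectors in $\mathbb R^q$ converge in distribution to $\mathcal N(0,V)$ if the summed covariances tend to $V$ and the summed fourth moments tend to zero. It is a special case of van der Vaart (1998, Proposition 2.27). This proves b). ∎

### S2.4 Proof for Corollary 1

For least squares, Lemma 2 holds on $\mathbb R^K$ with $M=0$ and $D=o_p(1)$. When $D<c$, the sum $\sum_i\ell_i$ is a strictly concave quadratic. The penalty is nonnegative, so $Q$ then attains its maximum.

Apply the two displays in the sufficiency part of Section S2.2 to any local maximizer, with infinite radius and with $D$ in place of $D+2rM$. They depend on the data only through $\|Z\|$ and $D$. Hence $\|\hat\theta-\theta_*\|=O_p(\rho)$ uniformly over local maximizers. By (3), the same holds for $\|U(\hat\theta)\|$.

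Under the condition in b), the argument of Section S2.3 shows that, with probability tending to one, every local maximizer solves $\hat\theta_J=0$ and $U_I(\hat\theta)=0$. These are the normal equations on $I$, which have one solution when $D<c$. Finally, $\sqrt N\|R(\hat\theta)\|\le\sqrt N D\|\hat\theta-\theta_*\|=O_p(\sqrt{K^3/N})$, so the normal limit follows as before. ∎

### S2.5 Proof for Theorem 3

*Identification.* Let $\beta$ be the population RE ANCOVA coefficient, and let $p_b^{T}\delta$ be the $L^2$ projection of $b_0$ on $p_b$ among the ECs. In the RE, the residual at $(\beta,\delta)$ is orthogonal to $p$. Among the ECs its conditional mean is $b_0-p_b^{T}\delta$, which is orthogonal to $p$ by Assumption 2(ii). Hence $\theta_*=(\beta,\delta)$.

The next step is the usual ANCOVA argument (see Yang and Tsiatis, 2001). In the RE, $A-e$ is orthogonal to the residual and to functions of $X$. Therefore

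$$
e(1-e)\beta_A=\mathbb E\{(A-e)Y\mid S=1\}=e(1-e)\tau .
$$

*Limits.* By Corollary 1 the fits are $\rho$-consistent. Apply Theorem 2 with $W$ equal to the row of $H_{II}^{-1/2}$ indexed by $A$. Here $H=2\kappa\,\mathbb Epp^{T}$ and $B=4\kappa^2\sigma^2\,\mathbb Epp^{T}$, so

$$
V_N=\sigma^2\{(\mathbb Ep_Ip_I^{T})^{-1}\}_{AA}=v\ge\sigma^2 .
$$

The second equality is the Schur complement formula. Every subsequence has a further subsequence on which $v$ converges, so the standardized limit follows.

For the RE-only fit, condition on the $S_i$ and apply the same argument to the $n=\sum_iS_i$ experimental subjects. The variance on the $\sqrt n$ scale is $\sigma^2/\{e(1-e)\}$, and $n/N\to\pi$ in probability.

*Comparison.* Since $A=0$ when $S=0$,

$$
\mathbb E\{A-\gamma^{T}z-(1-S)\zeta^{T}w\}^2=\pi e(1-e)+\mathbb E\{S(e-\gamma^{T}z)^2\}+\mathbb E\{(1-S)(\gamma^{T}z+\zeta^{T}w)^2\}.
$$

Thus $v\le v_{\rm RE}$, with equality exactly when the last two terms can vanish together. The RE Gram matrix is nonsingular, so the first vanishes only when $\gamma$ has intercept $e$ and all other entries zero. The second then vanishes exactly when $\zeta^{T}w=-e$ almost surely among the ECs. ∎

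## S3 A TOY EXAMPLE

Let $(S,A)$ be uniform on $\{(1,1),(1,0),(0,0)\}$. Let $X$ be a fair random sign and $\eta$ standard normal, with $(S,A)$, $X$ and $\eta$ independent. Put

$$
p=\{1,\;A,\;(1-S)X,\;1-S\}^{T},\qquad \theta_*=(1,1,1,h)^{T},\qquad Y=p^{T}\theta_*+\eta .
$$

Use the Gaussian working density with unit variance and $\lambda_1=\lambda_2=N^{-1/4}$. Here $K=4$, the regressors are bounded and $\mathbb Epp^{T}$ is a fixed nonsingular matrix. CWY's regularity conditions therefore hold on $[-2,2]^4$. Their signal and rate conditions hold in each of the following cases.

a) If $h=N^{-1/3}$, then $J=\{4\}$ and $h/\rho\to\infty$. By Theorem 1, no $\rho$-consistent local maximizer exists. This contradicts CWY Theorem 2 as stated.

b) If $h=N^{-1/2}$, such a maximizer exists. Regressing $1-S$ on the first three entries of $p$ gives $H_{II}^{-1}H_{IJ}=(1/2,-1/2,0)^{T}$. By Theorem 2, $\sqrt N(\hat\tau-1)\to\mathcal N(-1/2,\,9/2)$. This contradicts the centered limit in CWY Theorem 3.

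c) If $h=1$, then $w$ includes the constant, and Theorem 3 gives $v=v_{\rm RE}=6$. This contradicts the strict inequality in CWY Theorem 4. If $h=0$, there is a gain, with $v=9/2$.

A separate example explains the constant propensity score in Assumption 2(i). In the RE, let $X$ be uniform on $\{0,1\}$, with propensity scores $e(0)=1/2$ and $e(1)=1/4$. Take $p_\mu(X)=X$ and $Y=AX+\eta$. Then $\tau=1/2$, whereas the ANCOVA coefficient of $A$ is

$$
\frac{\mathbb E[e(X)\{1-e(X)\}X]}{\mathbb E[e(X)\{1-e(X)\}]}=\frac37 .
$$
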